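# THE OPTIMAL RATE OF PARTITION-BASED ENTROPY AND ENERGY METHODS FOR EXPANDING MAPS OF THE TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose and Murray approximate an invariant density $f_*$ by minimizing entropy or energy under the invariance constraints generated by a finite measurable partition. We determine how accurate these methods can be when the partition is chosen optimally among all measurable partitions with at most $n$ cells.

For a $C^2$ expanding map of a torus of any dimension, the least $L^1$ error has exact order $n^{-1/2}$, unless $\log f_*$ (for entropy) or $f_*$ (for energy) is cohomologous to a constant. In that exceptional case the order is $n^{-1}$, provided $f_*$ is not constant. The lower bounds assume nothing about the shape of the cells, so they apply to every adaptive choice of partition. Two piecewise linear examples show that the smoothness assumption cannot be dropped.

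**Key words.** invariant density, maximum entropy, optimal partition, lower bound, approximate coboundary, expanding map

**AMS subject classifications.** Primary 37M25; Secondary 37A20, 37D20, 41A46, 94A17

## 1. Introduction.

Let $T$ be a nonsingular transformation of a probability space $(X,\mu)$ with an invariant density $f_*$. To a finite measurable partition $\mathcal P$ of $X$, Bose and Murray [4, 5] associate the problem

$$\begin{aligned}&\text{Minimize }\ \Phi(f)=\int\phi(f)\,d\mu\\ &\text{subject to }\ \int f\,d\mu=1\ \text{ and }\ \int_{T^{-1}B}f\,d\mu=\int_Bf\,d\mu\quad(B\in\mathcal P),\end{aligned}\tag{P}$$

where $\Phi$ is an entropy or energy functional. In [5] they establish dual attainment and reduce the computation of the solution $f_{\mathcal P}$ to finitely many equations. Convergence can be slow. For Example 2 of [5], the tabulated $L^1$ error of the entropy method only falls from $0.105$ to $0.021$ as the number of cells grows from $3$ to $6561$.

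The theory in [5] allows arbitrary measurable cells, so we ask: *how small can the error be made by choosing the partition well?* The quantities to estimate are

$$E_n=\inf_{|\mathcal P|\le n}\|f_{\mathcal P}-f_*\|_{L^1(\mu)},\qquad D_n=\inf_{|\mathcal P|\le n}\big(\Phi(f_*)-\Phi(f_{\mathcal P})\big).$$

The cells may be disconnected, and may be chosen with full knowledge of $f_*$.

Our main result (Theorem 3.8) gives the order of both quantities for every $C^2$ expanding map of $\mathbb T^d$. If $\phi'(f_*)$ is not cohomologous to a constant, then

$$E_n\asymp n^{-1/2},\qquad D_n\asymp n^{-1}.$$

Otherwise the orders are $n^{-1}$ and $n^{-2}$, except that both quantities vanish when $f_*=1$.

Duality turns the question into one about approximate solutions of $h\circ T-h=g$ that take only $n$ values, where $g$ is $\phi'(f_*)$ minus its mean. In the main case we prove three facts about solutions with error $\varepsilon$.

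1. The values of $h$ must be spread over a range of order at least $1/\varepsilon$.
2. They must fill that range down to the scale $\varepsilon$.
3. Order $\varepsilon^{-2}$ values suffice.

The second is the hardest, because $h$ has no regularity. We obtain regularity for the *conditional distributions* of $h$ on small cubes by an information-theoretic argument, and then compare different inverse branches of $T$.

Entropy minimization under invariance constraints goes back to Ding [7]. The papers [4, 5, 7] concern convergence and solvability, and we know of no earlier bound for (P) that is uniform over partitions. The fast rates for spline maximum entropy methods such as [8] concern a different problem, in which moments of $f_*$ are supplied as data. For Ulam's method on the interval, the rate $(\log n)/n$ is studied in [11, 3] and the choice of partition in [15]. Approximation by coboundaries has been studied with the norm of $h$ as the cost, for example in [1]. Here the cost is the number of values. A statistical analogue of $D_n\asymp1/n$, proved by other means, is the result of Leighton and Rivest [13] on estimating a probability with an $n$-state automaton.

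Section 2 makes the reduction and Section 3 proves the bounds. Section 4 compares them with Ulam's method and treats two piecewise linear maps. One of these is Example 2 of [5], for which we show that $E_n\asymp1/n$.

## 2. Cohomological formulation of the partition problem.

Throughout, $f_*$ is bounded away from $0$ and $\infty$, $d\nu=f_*\,d\mu$, and $\|\cdot\|_p$ is the norm of $L^p(\nu)$. We write

$$\Delta h=h\circ T-h,\qquad S_mh=\sum_{j=0}^{m-1}h\circ T^j.$$

Positive constants $c,C$ may change from line to line. They, and the constants implied by $\asymp$, depend only on $T$ and $\Phi$ unless otherwise indicated.

### 2.1. Objectives and duality.

We treat the three objectives of [5]. Let $\phi^*$ be the convex conjugate of $\phi$, and put $\psi=(\phi^*)'$ and $G=\phi'(f_*)$, so that $\psi(G)=f_*$.

| $\Phi$ | $\phi(t)$ | $\psi(s)$ | $G$ |
|---|---|---|---|
| $H$ | $t\log t$ for $t\ge0$, otherwise $+\infty$ | $e^{s-1}$ | $1+\log f_*$ |
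| $V$ | $t^2/2$ | $s$ | $f_*$ |
| $V_+$ | $t^2/2$ for $t\ge0$, otherwise $+\infty$ | $\max(s,0)$ | $f_*$ |

Set
$$g=G-\int G\,d\nu .$$

Since $f_*>0$ and $\int\Delta h\,d\nu=0$, a nonzero function $\Delta h$ has a nonzero positive part. Theorems 3.3 and 3.6 of [5] therefore apply without domain restriction. They give

$$f_{\mathcal P}=\psi(\lambda_0+\Delta h)\tag{2.1}$$

for some $\lambda_0\in\mathbb R$ and some $\mathcal P$-measurable $h$. Conversely, any feasible function of this form equals $f_{\mathcal P}$. For every $\lambda_0$ and every $\mathcal P$-measurable $h$, weak duality reads

$$\Phi(f_{\mathcal P})\ge\lambda_0-\int\phi^*(\lambda_0+\Delta h)\,d\mu.\tag{2.2}$$

**Lemma 2.1.** *Let $\mathcal P$ be a finite measurable partition.*

1. *Some $\mathcal P$-measurable $h$ satisfies $\|\Delta h-g\|_1\le C\|f_{\mathcal P}-f_*\|_{L^1(\mu)}$.*
2. $\frac12\|f_{\mathcal P}-f_*\|_{L^1(\mu)}^2\le\Phi(f_*)-\Phi(f_{\mathcal P})$.
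3. *If $h$ is $\mathcal P$-measurable and $\|\Delta h-g\|_\infty\le K$, then $\Phi(f_*)-\Phi(f_{\mathcal P})\le C_K\|\Delta h-g\|_2^2$.*

*Proof.* Let $U=\lambda_0+\Delta h$ be as in (2.1). Both $f_{\mathcal P}$ and $f_*$ are feasible, so

$$\int(f_{\mathcal P}-f_*)\,U\,d\mu=0.\tag{2.3}$$

(1) Put $r=U-G$. The difference $f_{\mathcal P}-f_*=\psi(G+r)-\psi(G)$ has the sign of $r$ and modulus at least $c\min(|r|,1)$. By (2.3),

$$\int|f_{\mathcal P}-f_*|\,|r|\,d\mu=-\int(f_{\mathcal P}-f_*)\,G\,d\mu\le C\|f_{\mathcal P}-f_*\|_{L^1(\mu)}.$$

As $c|r|\le|f_{\mathcal P}-f_*|(1+|r|)$, we get $\|r\|_1\le C\|f_{\mathcal P}-f_*\|_{L^1(\mu)}$. Finally, $\Delta h-g=r-\int r\,d\nu$.

(2) By (2.3), the gap equals $\int[\phi(f_*)-\phi(f_{\mathcal P})-U(f_*-f_{\mathcal P})]\,d\mu$. For $H$ this is $\int f_*\log(f_*/f_{\mathcal P})\,d\mu$, and Pinsker's inequality applies. For $V$ and $V_+$ the integrand is at least $\frac12(f_*-f_{\mathcal P})^2$.

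(3) Put $\zeta=\Delta h-g$ and take $\lambda_0=\int G\,d\nu$ in (2.2). Since $\phi(f_*)=Gf_*-\phi^*(G)$ and $\int\zeta\,d\nu=0$, the gap is at most

$$\int\big[\phi^*(G+\zeta)-\phi^*(G)-\psi(G)\zeta\big]\,d\mu\le C_K\|\zeta\|_2^2.\qquad\square$$

### 2.2. Dynamical hypotheses.

Let $\mathcal L$ be the transfer operator of $T$ with respect to $\nu$. Thus $(\mathcal L^mv)\circ T^m$ is the conditional expectation of $v(x)$ given $T^mx$. Our first estimates need only the following conditions.

**(A)** $g=\gamma+\Delta u$, where $\gamma$ and $u$ are bounded and $\mathcal L\gamma=0$.

**(B)** $\operatorname{ess\,inf}\mathcal L^m(\gamma^2)>0$ for some $m\ge1$.

Condition (A) is Gordin's martingale decomposition [10]. It holds with $u=\sum_{j\ge1}\mathcal L^jg$ whenever this series converges uniformly.

### 2.3. Expanding maps.

Let $\mu$ be Lebesgue measure on $\mathbb T^d$. A $C^2$ map $T:\mathbb T^d\to\mathbb T^d$ is *expanding* if, for some $\vartheta>1$, we have $|DT^m(x)v|\ge c\vartheta^m|v|$ for all $x,v,m$. We use the following classical facts [2, 12]. The invariant density is unique, positive and $C^1$. For continuous $v$ we have $\mathcal L^mv\to\int v\,d\nu$ uniformly, at an exponential rate if $v$ is Lipschitz.

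In particular $g\in C^1$, and (A) holds with continuous $u$ and $\gamma$. Call $g$ a *coboundary* if $g=\Delta v$ for a continuous $v$; this is what we mean by saying that $G$ is cohomologous to a constant. In that case the series for $u$ telescopes and $\gamma=0$. Otherwise $\gamma\ne0$, and (B) holds.

We regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$. Let $\mathcal W_m$ be the finite set of inverse branches of $T^m$, that is, of continuous maps $w:\mathbb R^d\to\mathbb T^d$ with $T^mw(z)=z \bmod \mathbb Z^d$. Put

$$J_w=\frac{(f_*\circ w)\,|\det Dw|}{f_*},\qquad\sigma_w=(S_mg)\circ w.$$

Then $\mathcal L^mv=\sum_wJ_w\cdot(v\circ w)$ and $\sum_wJ_w=1$. Contraction of the branches gives, uniformly in $m$ and $w$,

$$\|Dw\|\le C\vartheta^{-m},\qquad|\nabla\log J_w|\le C,\qquad|\nabla\sigma_w|\le C.\tag{2.4}$$

**Lemma 2.2.** *Let $T$ be a $C^2$ expanding map of $\mathbb T^d$.*

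1. *If $g$ is a coboundary, then $u\in C^1$.*
2. *Otherwise there are $b,\delta_0\in(0,1)$ and $m_0\ge1$ with the following property. For every $z\in[0,1]^d$ and $m\ge m_0$ there are an index $i$ and sets $\mathcal W',\mathcal W''\subset\mathcal W_m$, each of total weight $\sum J_w(z)\ge b$, such that*
$$|\partial_i(\sigma_{w'}-\sigma_{w''})(z')|\ge b\qquad(w'\in\mathcal W',\ w''\in\mathcal W'',\ |z'-z|\le\delta_0).$$

Part 2 is a non-integrability condition of the kind used by Dolgopyat [9]; for one-dimensional forms of this dichotomy see [6, 16]. Appendix I proves the version stated here. In the coboundary case we set $m_0=1$.

## 3. Main results.

### 3.1. Bounds from the martingale decomposition.

We first construct good partitions by rounding a discounted ergodic sum.

**Lemma 3.1.** *Assume* (A). *For each $n\ge1$ there is a measurable $h$ with at most $n$ values such that $\|\Delta h-g\|_\infty\le C$ and $\|\Delta h-g\|_2\le Cn^{-1/2}$.*

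*Proof.* For $R\ge2$ put

$$\Xi=\sum_{j\ge0}(1-R^{-2})^j\,\gamma\circ T^j,\qquad h_0=u-\Xi.$$

Then $\Delta h_0-g=-R^{-2}\,\Xi\circ T$ and $\|\Xi\|_\infty\le CR^2$. The functions $\gamma\circ T^j$ are bounded reverse martingale differences, and the squares of their coefficients sum to at most $R^2$. Azuma's inequality therefore gives $\|\Xi\|_4\le CR$.

Let $\Lambda$ consist of the integers of modulus at most $\|h_0\|_\infty+1$, together with all $y$ for which $R^2\arctan(y/R)$ is an integer. Then $|\Lambda|\le CR^2$. Let $h(x)$ be the point of $\Lambda$ nearest to $h_0(x)$, with ties broken downwards. Between $0$ and $y$, the derivative of $R^2\arctan(\cdot/R)$ is at least $R/(1+y^2/R^2)$. Hence

$$|h-h_0|\le\min\{1,\ R^{-1}(1+h_0^2/R^2)\}.$$

It follows that $\|h-h_0\|_2\le C/R$. Thus $\|\Delta h-g\|_2\le C/R$ and $\|\Delta h-g\|_\infty\le C$. For large $n$ take $R=c\sqrt n$, and for the remaining $n$ take $h=0$. $\square$

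The next lemma shows that an approximate solution must have a large range. Its proof is a discrete form of Tanaka's formula for local time.

**Lemma 3.2.** *Assume* (A) *and* (B). *For every bounded measurable $h$ and every $y\in\mathbb R$,*
$$\nu(|h-y|\le1)\le C\|\Delta h-g\|_1.$$

*Proof.* Fix $m$ as in (B), and put $\zeta=\Delta h-g$ and $v=h-u-y$. Then $v=v\circ T^m-S_m\gamma-S_m\zeta$. By invariance of $\nu$, the function

$$K=\mathcal L^m\big(|v\circ T^m-S_m\gamma|-|v\circ T^m|\big)$$

has integral at most $m\|\zeta\|_1$. Since $\mathcal L^mS_m\gamma=0$, Jensen's inequality gives $K\ge0$. The triangle inequality gives $K\ge\mathcal L^m|S_m\gamma|-2|v|$.

Because $\mathcal L\gamma=0$, the cross terms in $\mathcal L^m((S_m\gamma)^2)$ vanish. So for some $c_1>0$,

$$\mathcal L^m|S_m\gamma|\ge\frac{\mathcal L^m((S_m\gamma)^2)}{m\|\gamma\|_\infty}=\frac{\sum_{j=1}^m\mathcal L^j(\gamma^2)}{m\|\gamma\|_\infty}\ge3c_1.$$

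Thus $K\ge c_1$ where $|v|\le c_1$, and $\nu(|h-u-y|\le c_1)\le m\|\zeta\|_1/c_1$ for every $y$. Since $u$ is bounded, a bounded number of such sets covers $\{|h-y|\le1\}$. $\square$

**Theorem 3.3.** *Under* (A) *and* (B), *we have $c\,n^{-1}\le E_n\le Cn^{-1/2}$ and $D_n\le C/n$.*

*Proof.* For the upper bounds, apply Lemma 2.1(2),(3) to the partition into level sets of the function in Lemma 3.1. For the lower bound, the function in Lemma 2.1(1) takes some value on a set of $\nu$-measure at least $1/n$. Apply Lemma 3.2 at that value. $\square$

### 3.2. Conditional distributions of an approximate solution.

For the rest of Section 3, $T$ is a $C^2$ expanding map of $\mathbb T^d$.

Write $\|\cdot\|$ for the norm of $L^1(\mathbb R)$, and let $\tau_tp=p(\cdot-t)$. We use $\operatorname{Ent}$ both for differential entropy, $\operatorname{Ent}(p)=-\int p\log p$, and for the Shannon entropy of partitions with respect to $\nu$. Relative entropy is denoted by $\operatorname{KL}$.

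Let $k_\delta(y)=(2\delta)^{-1}e^{-|y|/\delta}$. Suppose that $U,U'$ are bounded random variables on one probability space and that $Z$ is independent of them, with density $k_1$. The densities $p,q$ of $U+\delta Z$ and $U'+\delta Z$ satisfy

$$\|p-q\|\le\frac{\mathbb E|U-U'|}{\delta},\qquad|\operatorname{Ent}(p)-\operatorname{Ent}(q)|\le\frac{\mathbb E|U-U'|}{\delta}.\tag{3.1}$$

The first bound follows from $\|k_\delta'\|=1/\delta$. For the second, $\log q$ is $\delta^{-1}$-Lipschitz, so
$$\operatorname{Ent}(p)\le-\int p\log q\le\operatorname{Ent}(q)+\delta^{-1}\mathbb E|U-U'|,$$
and $p,q$ can be interchanged. This way of comparing entropies follows Polyanskiy and Wu [17].

Fix a bounded measurable $h$ and numbers $\varepsilon,\delta$ with

$$\|\Delta h-g\|_1\le\varepsilon,\qquad0<2\varepsilon\le\delta\le1,$$

and put $a=\varepsilon/\delta$. Let $\mathcal G$ be the partition of $[0,1)^d$ into cubes of side $s=1/\lceil1/\varepsilon\rceil$, so that $\varepsilon/2\le s\le\varepsilon\le a$.

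Let $x$ have law $\nu$ and set $Y=h(x)+\delta Z$. Denote by $p_B$ the density of $Y$ given $x\in B$. Define

$$F(z)=p_Q\qquad(z\in Q\in\mathcal G),$$

and extend $F$ periodically. The following lemma says that the cohomological equation survives this averaging over cubes.

**Lemma 3.4.** *For every $m\ge1$,*
$$\int\big\|F(T^mx)-\tau_{S_mg(x)}F(x)\big\|\,d\nu(x)\le C(ma+\vartheta^{-m})^{1/2}.$$

*Proof.* Consider the partition $\mathcal A=\{w(Q):w\in\mathcal W_m,\ Q\in\mathcal G\}$. We show that it carries little more information about $Y$ than $\mathcal G$ does.

For $A=w(Q)$, let $q_A$ be the density of $h(T^mx)+\delta Z$ given $x\in A$. By (2.4), $S_mg$ is within $Cs$ of a constant $t_A$ on $A$. Also $\|h\circ T^m-h-S_mg\|_1\le m\varepsilon$. Applying (3.1) on each $A$ gives

$$\sum_A\nu(A)\Big(\|\tau_{t_A}p_A-q_A\|+|\operatorname{Ent}(p_A)-\operatorname{Ent}(q_A)|\Big)\le Cma.\tag{3.2}$$

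Given $x\in w(Q)$, the law of $T^mx$ is proportional to $J_w\,d\nu$ on $Q$. Hence, by (2.4),

$$e^{-Cs}\le q_{w(Q)}/p_Q\le e^{Cs}.\tag{3.3}$$

Invariance of $\nu$ gives $\nu(Q)p_Q=\sum_w\nu(w(Q))\,q_{w(Q)}$. Therefore

$$\operatorname{Ent}(Y\mid\mathcal G)-\sum_A\nu(A)\operatorname{Ent}(q_A)=\sum_{Q,w}\nu(w(Q))\operatorname{KL}(q_{w(Q)}\,\|\,p_Q)\le Cs.$$

Together with (3.2), this yields

$$\operatorname{Ent}(Y\mid\mathcal G)-\operatorname{Ent}(Y\mid\mathcal A)\le Cma.\tag{3.4}$$

Each $A$ has diameter at most $C\vartheta^{-m}s$, so it meets a bounded number of cubes. Those $A$ that meet more than one cube lie within $C\vartheta^{-m}s$ of the faces of the grid, and their union $X'$ has measure at most $C\vartheta^{-m}$. Consequently

$$\operatorname{Ent}(Y\mid\mathcal A)-\operatorname{Ent}(Y\mid\mathcal A\vee\mathcal G)\le\operatorname{Ent}(\mathcal G\mid\mathcal A)\le C\vartheta^{-m}.\tag{3.5}$$

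Let $A(x)$ and $B(x)$ be the cells of $\mathcal A$ and $\mathcal A\vee\mathcal G$ containing $x$. Adding (3.4) and (3.5), we obtain

$$\int\operatorname{KL}(p_{B(x)}\,\|\,F(x))\,d\nu=\operatorname{Ent}(Y\mid\mathcal G)-\operatorname{Ent}(Y\mid\mathcal A\vee\mathcal G)\le C(ma+\vartheta^{-m}).$$

Off $X'$ we have $B(x)=A(x)$. So Pinsker's and Jensen's inequalities give

$$\int\|p_{A(x)}-F(x)\|\,d\nu\le C(ma+\vartheta^{-m})^{1/2}.\tag{3.6}$$

With $A=A(x)$, now compare consecutive terms of the list
$$F(T^mx),\quad q_A,\quad\tau_{t_A}p_A,\quad\tau_{S_mg(x)}p_A,\quad\tau_{S_mg(x)}F(x),$$
using (3.3), (3.2), (3.1) and (3.6) in turn. The integral in the lemma is at most $Cma+C(ma+\vartheta^{-m})^{1/2}$. It is also at most $2$, and the claim follows. $\square$

From now on take
$$m=m_0+\lceil2\log(1/a)/\log\vartheta\rceil.$$
Then $\vartheta^{-m}\le a^2$, and the bound in Lemma 3.4 is at most $Ca^{1/3}$. This bound depends only on the ratio $a=\varepsilon/\delta$, so it can be summed over dyadic $\delta$ without a logarithmic loss.

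**Lemma 3.5.** *For $w\in\mathcal W_m$ put*
$$\Omega_w(z,v)=\big\|F(z+v)-\tau_{\sigma_w(z+v)-\sigma_w(z)}F(z)\big\|.$$
*For every $v\in\mathbb R^d$ with $|v|\le\delta$,*
$$\int_{[0,1)^d}\sum_wJ_w(z)\,\Omega_w(z,v)\,d\nu(z)\le Ca^{1/3}.$$

*Proof.* Let $R_w(z)=\|F(z)-\tau_{\sigma_w(z)}F(w(z))\|$. Then

$$\Omega_w(z,v)\le R_w(z)+R_w(z+v)+\|F(w(z+v))-F(w(z))\|.$$

The function $\sum_wJ_wR_w$ is periodic, and its $\nu$-integral is the one estimated in Lemma 3.4. By (2.4), $J_w(z)f_*(z)\le CJ_w(z+v)f_*(z+v)$. So the first two terms contribute at most $Ca^{1/3}$.

The third term is at most $2$, and vanishes unless $w(z)$ lies within $C\vartheta^{-m}\delta$ of a face of the grid. Under the weights $J_w(z)\,d\nu(z)$, the point $w(z)$ has law $\nu$. This term therefore contributes at most $C\vartheta^{-m}\delta/s\le Ca$. $\square$

### 3.3. Counting values.

We will show that the smoothed law of $h$ is almost invariant under small translations. The next lemma converts this into a comparison of consecutive scales.

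**Lemma 3.6.** *Let $\pi$ be a probability measure on $\mathbb R$, let $p_\delta=k_\delta*\pi$, and let $b>0$. If*
$$\int_{-b\delta}^{b\delta}\|\tau_tp_\delta-p_\delta\|\,dt\le\eta\delta,$$
*then $\|p_{2\delta}-p_\delta\|\le C_b\,\eta$.*

*Proof.* The function $N(t)=\|\tau_tp_\delta-p_\delta\|$ is even and subadditive. For $0\le t\le b\delta$, averaging $N(t)\le N(r)+N(t-r)$ over $r\in[0,b\delta]$ gives $N(t)\le2\eta/b$. Hence $N(t)\le C_b\eta(1+|t|/\delta)$ for all $t$.

Taking Fourier transforms shows that $k_{2\delta}=\frac14k_\delta+\frac34k_\delta*k_{2\delta}$. So
$$\|p_{2\delta}-p_\delta\|\le\int N(t)k_{2\delta}(t)\,dt\le C_b\eta.\qquad\square$$

**Proposition 3.7.** *Let $h$ be bounded and measurable, let $\varepsilon>0$, and suppose that $\|\Delta h-g\|_1\le\varepsilon$.*

1. *If $g$ is not a coboundary, then $\nu(h\in\Lambda)\le C(|\Lambda|\varepsilon^2)^{1/4}$ for every finite $\Lambda\subset\mathbb R$.*
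2. *If $g$ is a nonzero coboundary and $h$ takes at most $n$ values, then $n\varepsilon\ge c$.*

*Proof.* (1) Let $\pi$ be the law of $h$ under $\nu$, and put $p_\delta=k_\delta*\pi$. Suppose first that $2\varepsilon\le\delta\le\delta_0$. Then $p_\delta=\int F\,d\nu$.

Fix $z$, put $N_z(t)=\|\tau_tF(z)-F(z)\|$, and take $i,\mathcal W',\mathcal W''$ from Lemma 2.2. For $w'\in\mathcal W'$, $w''\in\mathcal W''$ and $|r|\le\delta$, set

$$\theta(r)=(\sigma_{w'}-\sigma_{w''})(z+r\mathbf e_i)-(\sigma_{w'}-\sigma_{w''})(z),$$

where $\mathbf e_i$ is the $i$th coordinate vector. The two branches compare $F(z+r\mathbf e_i)$ with two translates of $F(z)$, and the triangle inequality gives

$$N_z(\theta(r))\le\Omega_{w'}(z,r\mathbf e_i)+\Omega_{w''}(z,r\mathbf e_i).$$

We have $\theta(0)=0$ and $b\le|\theta'|\le C$. So $\theta$ is monotone and its range contains $[-b\delta,b\delta]$. Substitute $t=\theta(r)$, and average over $w'$ and $w''$ with weights proportional to $J_w(z)$. Both sets have weight at least $b$, so

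$$\int_{-b\delta}^{b\delta}N_z(t)\,dt\le C\sum_{i=1}^d\int_{-\delta}^{\delta}\sum_{w\in\mathcal W_m}J_w(z)\,\Omega_w(z,r\mathbf e_i)\,dr.$$

Integrate in $z$ and use $\|\tau_tp_\delta-p_\delta\|\le\int N_z(t)\,d\nu(z)$. Lemmas 3.5 and 3.6 yield

$$\|p_{2\delta}-p_\delta\|\le C(\varepsilon/\delta)^{1/3}\qquad(2\varepsilon\le\delta\le\delta_0).\tag{3.7}$$

Now let $K\ge2$ be arbitrary and put $\delta=K\varepsilon$. Let $\delta'$ be the first of $\delta,2\delta,4\delta,\dots$ to exceed $\delta_0$. Summing (3.7) gives $\|p_\delta-p_{\delta'}\|\le CK^{-1/3}$. By Lemma 3.2, every unit interval has $\pi$-measure at most $C\varepsilon$, so $\sup p_{\delta'}\le C\varepsilon$. Since $k_\delta$ gives $[-\delta,\delta]$ mass greater than $\frac12$,

$$\tfrac12\,\nu(h\in\Lambda)\le\int_{\Lambda+[-\delta,\delta]}p_\delta\le C\big(K^{-1/3}+|\Lambda|K\varepsilon^2\big).$$

Take $K=(|\Lambda|\varepsilon^2)^{-3/4}$. If this number is less than $2$, the assertion is trivial.

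(2) Here $g=\Delta u$ with $u\in C^1$ nonconstant, and $\sigma_w=u-u\circ w$. Since $|\nabla(u\circ w)|\le Ca^2$, Lemma 3.5 and (3.1) give

$$\int\|F(z+v)-\tau_{u(z+v)-u(z)}F(z)\|\,d\nu(z)\le Ca^{1/3}\qquad(|v|\le\delta).\tag{3.8}$$

After relabelling coordinates, choose an open box $O\subset(0,1)^d$ on which $|\partial_1u|\ge b$ for some $b>0$. The map $\Theta(z)=(u(z),z_2,\dots,z_d)$ is a $C^1$ diffeomorphism of $O$ onto its image. Fix a probability measure $\omega$ on $O$ whose image under $\Theta$ has a smooth density with compact support in $\Theta(O)$. Then $\omega\le C\nu$.

This time put $p_\delta=\int F\,d\omega$. We have $p_\delta=k_\delta*\pi$, where $\pi$ is the law of $h$ under $\sum_Q\omega(Q)\,\nu(\cdot\mid Q)$. This law does not depend on $\delta$.

For small $|t|$ and $z\in\operatorname{supp}\omega$, write
$$\Theta^{-1}(\Theta(z)+t\mathbf e_1)=z+r(z,t)\mathbf e_1.$$
Then $t=u(z+r\mathbf e_1)-u(z)$ and $|r|\le|t|/b$. This map changes $\omega$ by at most $C|t|$ in total variation. Hence

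$$\|\tau_tp_\delta-p_\delta\|\le C|t|+\int\|\tau_tF(z)-F(z+r(z,t)\mathbf e_1)\|\,d\omega(z).$$

Integrate over $|t|\le b\delta$, change variables from $t$ to $r$ for each $z$, and apply (3.8) and Lemma 3.6. For all sufficiently small $\delta\ge2\varepsilon$ we obtain

$$\|p_{2\delta}-p_\delta\|\le C\big((\varepsilon/\delta)^{1/3}+\delta\big).$$

Fix a large $K$ and a small $\delta_1$ so that these bounds, summed over $\delta=2^jK\varepsilon\le\delta_1$ with $j\ge0$, total at most $\frac14$. If $K\varepsilon>\delta_1$ we are done. Otherwise $\|p_{K\varepsilon}-p_{\delta'}\|\le\frac14$ for some $\delta'>\delta_1$, and $\sup p_{\delta'}\le1/(2\delta_1)$. Integrating $p_{K\varepsilon}$ over the $K\varepsilon$-neighbourhood of the values of $h$ gives $\frac12\le\frac14+nK\varepsilon/\delta_1$. $\square$

### 3.4. The optimal rate.

**Theorem 3.8.** *Let $T$ be a $C^2$ expanding map of $\mathbb T^d$, $d\ge1$, and let $\Phi$ be $H$, $V$ or $V_+$.*

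1. *If $g$ is not a coboundary, then $E_n\asymp n^{-1/2}$ and $D_n\asymp n^{-1}$. Moreover, every finite measurable partition satisfies*
$$\|f_{\mathcal P}-f_*\|_{L^1(\mu)}\ge c\exp\big(-\tfrac12\operatorname{Ent}(\mathcal P)\big).\tag{3.9}$$
2. *If $g$ is a nonzero coboundary, then $E_n\asymp n^{-1}$ and $D_n\asymp n^{-2}$.*
3. *If $g=0$, then $f_{\mathcal P}=f_*=1$ for every $\mathcal P$.*

*Proof.* (1) The upper bounds are in Theorem 3.3. Given $\mathcal P$, take $h$ from Lemma 2.1(1) and put $\varepsilon=C\|f_{\mathcal P}-f_*\|_{L^1(\mu)}$, which is positive by Theorem 3.3.

For $t\ge0$, at most $e^{-t}\varepsilon^{-2}$ cells have $\nu(B)\ge e^t\varepsilon^2$. By Proposition 3.7(1), their union has measure at most $Ce^{-t/4}$. Integrating over $t$ gives

$$\sum_{B\in\mathcal P}\nu(B)\log\frac{\nu(B)}{\varepsilon^2}\le C,$$

which is (3.9). Since $\operatorname{Ent}(\mathcal P)\le\log|\mathcal P|$, we get $E_n\ge cn^{-1/2}$. Lemma 2.1(2) then gives $D_n\ge c/n$.

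(2) Rounding $u$ to $n$ equally spaced values gives a function $h$ with $\|\Delta h-g\|_\infty\le C/n$. The upper bounds follow from Lemma 2.1(2),(3). The lower bounds follow from Proposition 3.7(2) and Lemma 2.1(1),(2).

(3) Here $f_*$ is constant. By Jensen's inequality, $1$ is the unique minimizer of $\Phi$ among functions of integral $1$. $\square$

**Remarks 3.9.**

1. The partitions attaining these rates are built from $f_*$. They prove that the lower bounds are sharp, but they do not provide an algorithm.
2. The lower bounds are specific to partitions. The framework of [5] also allows the single generating function $h_0$ from the proof of Lemma 3.1. The proof of Lemma 2.1 then gives error $O(1/R)$, with $R$ arbitrary.

## 4. Applications.

### 4.1. Smooth maps and Ulam's method.

Case 1 of Theorem 3.8 holds whenever $G$ has different averages on two periodic orbits. This can be arranged for any expanding map by a smooth conjugacy arbitrarily close to the identity. It suffices to use a diffeomorphism supported near one periodic point, fixing that point and having a suitable Jacobian there. On the two orbits, the density changes at that point only.

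Case 2 also occurs. Let $T_0$ be the doubling map of the circle and let $v$ be smooth and nonconstant. Take a circle diffeomorphism $k$ with $k'$ proportional to $\exp(v-v\circ T_0)$, and put $T=k\circ T_0\circ k^{-1}$. Then $\log f_*$ differs from $\Delta(v\circ k^{-1})$ by a constant.

However, no map is in case 2 for both entropy and energy. If it were, evaluation at a fixed point $p$ would give $\int f_*\,d\nu=f_*(p)$ and $\int\log f_*\,d\nu=\log f_*(p)$. Equality in Jensen's inequality would then force $f_*$ to be constant.

For a $C^2$ circle map with $\inf|T'|>2$, Ulam's method on $N$ equal intervals has $L^1$ error $O((\log N)/N)$ [11]. In case 1, problem (P) needs at least $cN^2/(\log N)^2$ cells to match that accuracy, however they are chosen.

### 4.2. A piecewise linear map with $E_n\asymp1/n$.

The two remaining maps are piecewise affine and Markov. In each case $\mathcal L$ acts as a primitive stochastic matrix on the functions that are constant on the Markov intervals. So (A) holds with $u$ such a step function, and $\mathcal L(\gamma^2)$ is another. In each case $\gamma=g\ne0$ near the fixed point $0$, which gives (B).

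Example 2 of [5] is the map whose branches on the four successive quarters of $[0,1]$ are $3x$, $x+\frac12$, $x-\frac12$ and $3x-2$. Its density is $1.2$ on the union $O$ of the outer quarters and $0.8$ on the union $I$ of the inner quarters.

**Proposition 4.1.** *For this map and each of the three objectives, $E_n\asymp1/n$.*

*Proof.* The lower bound is in Theorem 3.3. For the upper bound, let $n$ be large. After rescaling, $g=2$ on $O$ and $g=-3$ on $I$.

On $\{0,\dots,n-1\}$, let $\Psi_O$ subtract $2$ and let $\Psi_I$ add $3$. In either case, a point stays where it is if the step would leave the set. Some composition of these maps is constant:

- $\Psi_O^n$ maps everything into $\{0,1\}$;
- $(\Psi_O\Psi_I)^{n-4}$ sends this pair to $\{n-4,n-3\}$;
- $\Psi_I$ sends that pair to $\{n-1,n-3\}$, which $\Psi_O^n$ merges.

The corresponding word has no two consecutive letters $I$, so it is admissible in either order. By ergodicity it occurs in almost every itinerary. Let $i(x)\in\{O,I\}$ be the set containing $x$. For almost every $x$, the map $\Psi_{i(x)}\circ\cdots\circ\Psi_{i(T^kx)}$ is therefore constant for large $k$. Its value $h(x)$ satisfies $h(x)=\Psi_{i(x)}(h(Tx))$.

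Thus $\Delta h=g$ outside $S=\{\Delta h=0\}$. Put $\zeta=\Delta h-g=-g\mathbf 1_S$ and $y=h-u-n/2$, so that $y+\zeta=y\circ T-\gamma$. On $S$, either $h\le1$ and $\zeta=-2$, or $h\ge n-3$ and $\zeta=3$. In both cases $y\zeta\ge n-C$. Squaring, integrating and using $\mathcal L\gamma=0$, we find

$$\int\gamma^2\,d\nu=\int(2y\zeta+\zeta^2)\,d\nu\ge(2n-C)\,\nu(S).$$

So $\nu(S)\le C/n$.

Let $\mathcal P$ be the partition into level sets of $h$. For $t>0$ we can write $\phi'(tf_*)=\lambda_0+\lambda_1g$ with constants $\lambda_0,\lambda_1$. The function $f=\psi(\lambda_0+\lambda_1\Delta h)$ equals $tf_*$ off $S$ and $t\,\psi(\int G\,d\nu)$ on $S$. For $B\in\mathcal P$, the function $\Delta\mathbf 1_B$ vanishes on $S$, so

$$\int f\,\Delta\mathbf 1_B\,d\mu=t\int\Delta\mathbf 1_B\,d\nu=0.$$

Some $t=1+O(1/n)$ gives $\int f\,d\mu=1$. Then $f$ is feasible and has the form (2.1), so $f=f_{\mathcal P}$. Its $L^1$ error is $O(1/n)$. $\square$

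By this proposition and Theorem 3.8, both bounds on $E_n$ in Theorem 3.3 are attained.

### 4.3. The golden mean map.

The bound $D_n\ge c/n$ can also fail without smoothness. The construction below uses rational approximations of the golden mean, so that the rounding errors keep $h$ near the origin.

**Proposition 4.2.** *Let $\beta=(1+\sqrt5)/2$ and $Tx=\beta x\bmod1$. For each of the three objectives,* (A) *and* (B) *hold, and for $n\ge2$,*
$$E_n\le C\Big(\frac{\log n}{n}\Big)^{2/3},\qquad D_n\le C\Big(\frac{\log n}{n}\Big)^{4/3}.$$

*Proof.* The density is proportional to $\beta$ on $[0,1/\beta)$ and to $1$ on $[1/\beta,1)$. After rescaling, $g$ takes the values $1$ and $-\beta^2$ on these intervals. Conditions (A) and (B) were checked in Section 4.2.

With $F_j$ the Fibonacci numbers, put

$$\delta_j=\frac{1+\beta^2}{F_j+F_{j+2}},\qquad\kappa_j=\frac{F_{j+2}-\beta^2F_j}{F_j+F_{j+2}}=\frac{(-1/\beta)^j}{F_j+F_{j+2}}.$$

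Then $-1+\kappa_j=-F_j\delta_j$ and $\beta^2+\kappa_j=F_{j+2}\delta_j$. So $-g+\kappa_j$ takes values in $\delta_j\mathbb Z$.

Take $j$ large and odd, and put $\kappa=\kappa_{j+1}>0$. Then $\kappa\le-\kappa_j\le C\kappa$ and $\delta_j\asymp\delta_{j+1}\asymp\kappa^{1/2}$. Set

$$\theta=\kappa/\|\gamma\|_\infty^2,\qquad\ell=4\theta^{-1}\log(1/\kappa),\qquad\Lambda=(\delta_j\mathbb Z\cap[0,\ell])\cup(\delta_{j+1}\mathbb Z\cap[-\ell,0]).$$

Let $[\,\cdot\,]$ denote rounding to the nearest point of $\Lambda$, with ties broken downwards. This map is nondecreasing. As in Loynes' construction [14], the iterates $h_0=\min\Lambda$, $h_{k+1}=[h_k\circ T-g]$ increase. Since $\Lambda$ is finite, they stabilize pointwise at a measurable solution of $h=[h\circ T-g]$.

The residual $\zeta=\Delta h-g$ has the following properties.

- If $|h\circ T|\le4$, then $|\zeta|\le C\kappa^{1/2}$.
- If $|h\circ T|>4$, then $\zeta$ has the sign of $h\circ T$, and $\kappa\le|\zeta|\le3$.
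- If $4<|h\circ T|\le\ell-4$, then $\zeta$ equals $-\kappa_j$ or $-\kappa_{j+1}$, so $|\zeta|\le C\kappa$.

Put $y=h-u$, so that $y=y\circ T-\gamma-\zeta$. Where $|y\circ T|>\|u\|_\infty+\|\gamma\|_\infty+4$, we have
$$|y|\le|y\circ T|-\operatorname{sgn}(y\circ T)\,\gamma-\kappa.$$
Hoeffding's lemma gives $\mathcal L(e^{\pm\theta\gamma})\le e^{\theta\kappa/2}$. Therefore

$$\int e^{\theta|y|}\,d\nu\le e^{-\theta\kappa/2}\int e^{\theta|y|}\,d\nu+C.$$

Hence $\int e^{\theta|y|}\,d\nu\le C\kappa^{-2}$, and Markov's inequality gives $\nu(|h|>\ell-4)\le C\kappa^2$. By Lemma 3.2,

$$\nu(|h|\le4)\le C\|\zeta\|_1\le C\kappa+C\kappa^{1/2}\,\nu(|h|\le4).$$

So $\nu(|h|\le4)\le C\kappa$ for large $j$. The three properties of $\zeta$ now give $\|\zeta\|_2^2\le C\kappa^2$.

Finally, $|\Lambda|\le C\kappa^{-3/2}\log(1/\kappa)$, and $\kappa\asymp\beta^{-2j}$. For large $n$ we can therefore choose $j$ with $|\Lambda|\le n$ and $\kappa\le C((\log n)/n)^{2/3}$. Lemma 2.1 completes the proof. $\square$

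We do not determine the exact order for this map; the lower bound proved here is $E_n\ge c/n$.

## Appendix I. Proof of Lemma 2.2.

Call $\mathbf w=(w_k)_{k\ge1}$ a *backward sequence* if $w_k\in\mathcal W_k$ and $T\circ w_{k+1}=w_k$. Then $\sigma_{w_m}=\sum_{k=1}^mg\circ w_k$. The series

$$\Gamma_{\mathbf w}=\sum_{k\ge1}\nabla(g\circ w_k)$$

has $k$th term bounded by $C\vartheta^{-k}$. So $\Gamma_{\mathbf w}$ is the gradient of the $C^1$ function $\lim_m(\sigma_{w_m}-\sigma_{w_m}(0))$ on $\mathbb R^d$.

(1) If $g=\Delta u$, then $\sigma_{w_m}=u-u\circ w_m$. Since the branches contract, the limit above is $u-u(0)$. Hence $u\in C^1$.

(2) Let $\mathcal Z$ be the set of points at which all the $\Gamma_{\mathbf w}$ agree. It is closed and periodic, so we regard it as a subset of $\mathbb T^d$. If $w_1(z)=x$, the chain rule gives

$$DT(x)^{\mathsf T}\,\Gamma_{\mathbf w}(z)=\nabla g(x)+\Gamma_{\mathbf w'}(x),\tag{I.1}$$

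where $\mathbf w'$ follows the same backward orbit starting from $x$. Every backward orbit of $x$ arises in this way. Thus $T^{-1}\mathcal Z\subset\mathcal Z$. The iterated preimages of any point are dense, so $\mathcal Z$ is either empty or the whole torus.

Suppose that it is the whole torus. The common value of the $\Gamma_{\mathbf w}$ is then a periodic gradient $\nabla v$, so $v(z)-\langle\xi,z\rangle$ is periodic for some $\xi\in\mathbb R^d$. Let $\widetilde T$ be a lift of $T$, with $\widetilde T(z+k)=\widetilde T(z)+Ak$ for $k\in\mathbb Z^d$. By (I.1), $v\circ\widetilde T-v-g$ is constant. Therefore $\langle\xi,(A-I)k\rangle=0$ for every $k\in\mathbb Z^d$.

Expansion gives $|A^mk|\ge c\vartheta^m|k|$ for such $k$, so the integer matrix $A-I$ is invertible. Hence $\xi=0$ and $v$ is periodic. Integrating against $\nu$ shows that $g=\Delta v$, contrary to hypothesis.

So $\mathcal Z$ is empty. For each $z\in[0,1]^d$ there are then two backward sequences, an index $i$ and a number $b_z>0$ such that the $i$th components of the two fields $\Gamma$ differ by at least $3b_z$ on a ball about $z$. Choose $m_z$ with $\sum_{k>m_z}C\vartheta^{-k}\le b_z/2$.

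For $m\ge m_z$, let $\mathcal W'$ and $\mathcal W''$ consist of the branches $w\in\mathcal W_m$ for which $T^{m-m_z}\circ w$ is the $m_z$th term of the first or the second sequence, respectively. On the ball we have $|\partial_i(\sigma_{w'}-\sigma_{w''})|\ge b_z$ for all $w'\in\mathcal W'$ and $w''\in\mathcal W''$. The total weights of the two sets equal the weights of those two $m_z$th terms, so they are bounded below on the ball independently of $m$.

A finite subcover of $[0,1]^d$ by balls of half the radii now gives uniform constants $b$, $\delta_0$ and $m_0$. $\square$

## REFERENCES

[1] T. Adams and J. Rosenblatt, *Moving averages*, arXiv:2302.03400, 2023.

[2] V. Baladi, *Positive Transfer Operators and Decay of Correlations*, World Scientific, 2000.

[3] C. Bose and R. Murray, *The exact rate of approximation in Ulam's method*, Discrete Contin. Dyn. Syst., 7 (2001), pp. 219–235.

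[4] C. Bose and R. Murray, *Minimum 'energy' approximations of invariant measures for nonsingular transformations*, Discrete Contin. Dyn. Syst., 14 (2006), pp. 597–615.

[5] C. Bose and R. Murray, *Duality and the computation of approximate invariant densities for nonsingular transformations*, SIAM J. Optim., 18 (2007), pp. 691–709.

[6] O. Butterley and P. Eslami, *Exponential mixing for skew products with discontinuities*, Trans. Amer. Math. Soc., 369 (2017), pp. 783–803.

[7] J. Ding, *A maximum entropy method for solving Frobenius–Perron operator equations*, Appl. Math. Comput., 93 (1998), pp. 155–168.

[8] J. Ding, C. Jin, N. H. Rhee and A. Zhou, *A maximum entropy method based on piecewise linear functions for the recovery of a stationary density of interval mappings*, J. Stat. Phys., 145 (2011), pp. 1620–1639.

[9] D. Dolgopyat, *On mixing properties of compact group extensions of hyperbolic systems*, Israel J. Math., 130 (2002), pp. 157–205.

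[10] M. I. Gordin, *The central limit theorem for stationary processes*, Soviet Math. Dokl., 10 (1969), pp. 1174–1176.

[11] G. Keller, *Stochastic stability in some chaotic dynamical systems*, Monatsh. Math., 94 (1982), pp. 313–333.

[12] K. Krzyżewski, *Some results on expanding mappings*, Astérisque, 50 (1977), pp. 205–218.

[13] F. T. Leighton and R. L. Rivest, *Estimating a probability using finite memory*, IEEE Trans. Inform. Theory, 32 (1986), pp. 733–742.

[14] R. M. Loynes, *The stability of a queue with non-independent inter-arrival and service times*, Proc. Cambridge Philos. Soc., 58 (1962), pp. 497–520.

[15] R. Murray, *Optimal partition choice for invariant measure approximation for one-dimensional maps*, Nonlinearity, 17 (2004), pp. 1623–1644.

[16] Y. Nakano, M. Tsujii and J. Wittsten, *The partial captivity condition for U(1) extensions of expanding maps on the circle*, arXiv:1511.03817, 2015.

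[17] Y. Polyanskiy and Y. Wu, *Wasserstein continuity of entropy and outer bounds for interference channels*, IEEE Trans. Inform. Theory, 62 (2016), pp. 3992–4002.
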